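# A Likelihood Characterization of Lattice Conditional Independence Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system of normal seemingly unrelated regressions, with or without missing data, determines a lattice conditional independence (LCI) model under which the maximum likelihood estimate (MLE) is unique. We prove that these restrictions are also *necessary*. Fix a design with enough complete cases and with more subjects than regressors in each missing-data pattern. Among all closed smooth covariance models invariant under changes of scale and sign, the LCI model is the largest whose MLE is unique for every nondegenerate sample. For any such model not contained in it, the likelihood equations have several solutions with positive probability. For missing data with common regressors and sufficient replication, the containment requires only sign invariance. We also obtain a likelihood characterization of normal acyclic digraph (ADG) models, a converse to the Anderson–Rubin factorization for smooth conditional independence models, and a polynomial-time graphical test of whether a specific ADG model always has a unique MLE under the design.

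## 1. Introduction: Unimodal Likelihoods.

Anderson (1957) observed that the likelihood of a normal sample with monotone missing data is a product of regression likelihoods with distinct parameters, and Rubin (1974) developed this observation into a general method. Outside the monotone case the likelihood can have several modes. This was shown for bivariate missing data by Murray (1977) and for two seemingly unrelated regressions by Drton and Richardson (2004). Hoşten and Sullivant (2007) and Drton (2006) counted the roots of the corresponding likelihood equations.

Andersson and Perlman [AP] (1991, 1993, 1994) restored the factorization by restricting the covariance matrix to an LCI model determined by the design. Drton, Andersson, and Perlman [DAP] (2006) treated missing data and nonnested regressions together. Andersson, Madigan, Perlman, and Triggs [AMPT] (1997) identified LCI models with transitive ADG models. They emphasized that the LCI restrictions are minimal among the ADG restrictions that yield such a factorization (cf. [AP] (1998)).

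That minimality statement assumes both a graphical model and a factorization. It leaves open whether some other model could give a well-behaved likelihood without these independences. Candidates include undirected graphs, covariance graphs, and models defined by no independence relations at all. Uniqueness of the MLE does not in general require an explicit formula, as the nondecomposable undirected models show.

The main purpose of this paper is to settle this question for smooth models that are invariant under changes of scale and sign. Call a model *unimodal* if its MLE is unique for every nondegenerate sample. Theorem 5.1 states that, for each fixed design satisfying the sample size conditions of Definition 2.1, *every smooth invariant unimodal model is a submodel of the LCI model*. It also describes the form of such a model. For example, for a sample with unknown mean and observed sets $\{1,2\},\{1,3\},\{1,2,3\}$, there are exactly four such models, given by $2\leftarrow1\rightarrow3$ and its subgraphs.

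Sections 2 and 3 contain preliminaries. In Section 4 a short symmetry argument treats replicated missing data without any smoothness assumption. The main theorem is proved in Section 5. Section 6 shows that, if the design distinguishes all the variables, the smooth invariant unimodal models are ADG models. It also shows that a smooth conditional independence model can be unimodal only if its likelihood factors. Section 7 characterizes the unimodal ADG models by forbidden configurations in the essential graph.

These are finite-sample results. They do not assert that multiple solutions are frequent in large samples from a correctly specified model.

## 2. Designs and Their LCI Models.

Let $V=\{1,\dots,p\}$ and let $\mathbf P$ be the cone of positive definite $p\times p$ matrices. Vectors in $\mathbb R^V$ are columns and vectors in $\mathbb R^n$ are rows. Let $X$ be a $p\times n$ matrix whose columns (subjects) are independent and normal with common covariance $\Sigma\in\mathbf P$. We write $\Omega=\Sigma^{-1}$ throughout.

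Subject $j$ is observed on a fixed nonempty set $K_j\subseteq V$. Let $\mathbf S$ be the collection of these *patterns*, and $n_K$ the number of subjects with pattern $K$. The mean of the observed part of row $i$ ranges over a given regression subspace, with no constraints between rows. Let $U_i\subseteq\mathbb R^n$ consist of all vectors whose observed part lies in that subspace, the missing coordinates being free. Let $P_i$ be the orthogonal projection onto $U_i$. Let $\mathbf U$ and $\mathbf U^\perp$ be the spaces of $p\times n$ matrices whose $i$th rows lie in $U_i$ and $U_i^\perp$, respectively.

For $K\in\mathbf S$, let $Z_K$ consist of the vectors supported on the subjects with pattern $K$ that are orthogonal to $U_i$ for all $i\in K$. Thus

$$Z_K\perp U_i\quad(i\in K),\qquad Z_K\subseteq U_i\quad(i\notin K).\tag{2.1}$$

**Definition 2.1.** The patterns and subspaces form a *design* if $V\in\mathbf S$, $\dim Z_V\ge p$, and $\dim Z_K\ge1$ for every $K\in\mathbf S$.

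With $k$ regressors in all, it suffices that $n_V\ge k+p$ and every $n_K\ge k+1$. A design is fixed from now on.

Write $i\le k$ if $U_i\subseteq U_k$, and $i<k$ if the inclusion is strict. Put $\mathrm{an}(i)=\{l\mid l\le i\}$. The equivalence classes of this preorder are called *blocks*. For a block $C$, let $U_C,P_C$ be the common values of $U_k,P_k$ for $k\in C$, and let $\langle C\rangle=\{i\mid U_i\subsetneq U_C\}$.

Let $\mathbf K$ be the ring of ancestral sets of the preorder. By (2.1), $\mathbf S\subseteq\mathbf K$. If all variables have the same regressors, $\mathbf K$ is the ring generated by $\mathbf S$.

**Definition 2.2.** The *LCI model of the design* is the set $\mathbf L$ of all $\Sigma\in\mathbf P$ under which $A\perp A'\mid A\cap A'$ for all $A,A'\in\mathbf K$.

By Theorem 3.1 of [AMPT] (1997), $\mathbf L$ is the model of the transitive ADG on the blocks. It is therefore parametrized by the recursive equations $X_C=B_CX_{\langle C\rangle}+\epsilon_C$, whose errors are independent with covariances $W_C$. In matrix form,

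$$\Sigma=LL^t,\qquad L=(I-B)^{-1}W^{1/2}.\tag{2.2}$$

Here $L$ belongs to the group $\mathbf{GL}$ of nonsingular matrices with $L_{kl}=0$ unless $l\le k$. This group preserves $\mathbf U$, and its transpose preserves $\mathbf U^\perp$. It acts transitively on $\mathbf L$ by congruence ([AP] (1993)).

For a positive semidefinite matrix $T$ and a $p\times n$ matrix $E$, define

$$g(\Sigma)=\sum_{K\in\mathbf S}n_K\log\det\Sigma_K,$$

$$F(\Sigma,\delta)=g(\Sigma)+\operatorname{tr}\Omega\,[T+(E+\delta)(E+\delta)^t],\qquad f(\Sigma)=\min_{\delta\in\mathbf U}F(\Sigma,\delta).\tag{2.3}$$

Let $x$ be a sample with its missing entries set to zero, and let $Q$ be the projection onto $Z_V$. Minimizing $y^t\Omega y$ over the coordinates outside $K$ gives $y_K^t\Sigma_K^{-1}y_K$. Hence, up to a constant, $-2$ times the profile log likelihood is $f$, with $T=xQx^t$ and $E=x(I-Q)$. Since $F$ is a positive definite quadratic in $\delta$, the maximizers and stationary points of the likelihood correspond bijectively to the minimizers and stationary points of $f$.

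The sample is *nondegenerate* if $xQx^t\succ0$, which holds almost surely. Every pair $(T,E)$ with $T\succ0$ gives the function $f$ of a nondegenerate sample: choose $xQx^t=T+EQE^t$ and $x(I-Q)=E(I-Q)$.

The matrix $\Sigma_K^{-1}$ is a Schur complement in $\Omega$, so it is concave in $\Omega$. Thus each term of $g$ is convex in $\Omega$, and the term $K=V$ has a positive definite Hessian. We have

$$dg=-\operatorname{tr}(G\,d\Omega),\qquad G\equiv G(\Sigma):=\sum_Kn_K\Sigma_{VK}\Sigma_K^{-1}\Sigma_{KV}\succ0 .$$

Put $\Delta=G(I)=\operatorname{diag}(d_i)$, where $d_i$ is the number of observations on variable $i$. Since $\mathbf S\subseteq\mathbf K$, congruence by $L\in\mathbf{GL}$ changes $g$ by a constant. Consequently

$$G(LL^t)=L\Delta L^t.\tag{2.4}$$

If $T\succ0$, then $f\to\infty$ as $\Sigma$ leaves the compact subsets of $\mathbf P$, locally uniformly in $(T,E)$. Indeed, $\operatorname{tr}\Omega T$ dominates the logarithms when $\Omega$ is large, while $g\to\infty$ when $\Omega$ is bounded and $\Sigma$ is large.

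**Definition 2.3.** A nonempty set $\mathbf M\subseteq\mathbf P$ is

(i) *smooth* if it is a closed subset of $\mathbf P$ and a $C^\infty$ submanifold without boundary;

(ii) *invariant* if $\Lambda\mathbf M\Lambda=\mathbf M$ for all nonsingular diagonal $\Lambda$, and *sign invariant* if this holds when the diagonal entries are $\pm1$;

(iii) *unimodal* if $f$ has exactly one minimizer in $\mathbf M$ for every nondegenerate sample.

The model $\mathbf L$ is smooth and invariant, as is the normal model $\mathbf M(D)$ of any ADG $D$. The following sufficiency result is known ([AP] (1998), [DAP] (2006)).

**Proposition 2.1.** The model $\mathbf L$ is unimodal. So is $\mathbf M(D)$, provided that $i\le k$ for every arrow $i\to k$ of $D$.

**Proof.** Since $(I-B)\mathbf U=\mathbf U$, on $\mathbf L$ we have

$$f=\sum_C\Big\{d_C\log\det W_C+\operatorname{tr}W_C^{-1}\big[(I-B)T^C(I-B)^t\big]_{CC}\Big\},\tag{2.5}$$

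where $d_C=d_k$ for $k\in C$ and $T^C=T+E(I-P_C)E^t\succ0$. Each summand is an ordinary regression criterion in its own parameters $(B_C,W_C)$. For $\mathbf M(D)$ the same calculation applies with one summand per vertex. ∎

## 3. Smooth Unimodal Models.

Let $\mathbf M$ be smooth and $\Sigma\in\mathbf M$. A symmetric matrix $N$ is *normal* at $\Sigma$ if $\operatorname{tr}(N\,d\Omega)$ vanishes on the tangent space of $\mathbf M$ at $\Sigma$.

**Definition 3.1.** A pair $(N,E)$ is *admissible* at $\Sigma$ if $N$ is normal at $\Sigma$, $\Omega E\in\mathbf U^\perp$, and

$$T:=G(\Sigma)+N-EE^t\succeq0 .$$

For these data $(T,E)$, the differential of $F$ at $(\Sigma,0)$ is $\operatorname{tr}(N\,d\Omega)$, so $\Sigma$ is stationary on $\mathbf M$. Every stationary point arises in this way, after a unique translation of $E$ by a member of $\mathbf U$.

The next result is an analogue of the fact that Chebyshev sets in Euclidean space are suns. For related ideas, see Bauschke *et al* (2009) and Alexandr and Hoşten (2022).

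**Theorem 3.1.** For a smooth model $\mathbf M$ the following are equivalent:

(a) $\mathbf M$ is unimodal;

(b) $f$ has exactly one stationary point on $\mathbf M$ for every nondegenerate sample;

(c) $f$ has exactly one stationary point on $\mathbf M$ for almost every sample.

If these hold and $(N,E)$ is admissible at $\Sigma$, then $(\Sigma,0)$ minimizes $F$ over $\mathbf M\times\mathbf U$.

**Proof.** Let (d) be the statement that every stationary point is a minimizer whenever $T\succ0$. If $(N,E)$ is admissible at $\Sigma$, then so is $(sN,\sqrt sE)$ for $0\le s\le1$, with

$$T_s=(1-s)G(\Sigma)+sT,\qquad f_s=(1-s)f_0+sf_1.$$

If $T\succ0$, this extends to some $s_0>1$ with $T_{s_0}\succ0$. By convexity, $f_0$ has a strict global minimum at $\Sigma$, with positive definite Hessian.

(d)⇒(a),(b). The point $\Sigma$ minimizes $f_{s_0}$ and strictly minimizes $f_0$, so it strictly minimizes $f_1$. Also, (b)⇒(c) is trivial.

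(c)⇒(d). For all but finitely many $s$, the Hessian of $f_s|_{\mathbf M}$ at $\Sigma$ is nonsingular. For such $s$, take a sample that yields $f_s$. By the implicit function theorem, the stationary point continues to all nearby samples, and by (c) it is the minimizer for almost all of them. Thus $\Sigma$ minimizes $f_s$. Now let $s\uparrow1$.

(a)⇒(d). By uniqueness and coercivity, the minimizer depends continuously on $(T,E)$. Every $\Sigma\in\mathbf M$ is the minimizer for $(G(\Sigma),0)$, so $\mathbf M$ is connected.

Let $\mathcal X$ be the set of admissible triples $(\Sigma,N,E)$ with $T\succ0$. It is open in a vector bundle over $\mathbf M$, and the paths $(sN,\sqrt sE)$ show that it is connected. Its dimension equals that of $\mathcal D=\mathbf P\times(\mathbb R^{p\times n}/\mathbf U)$. The minimizer defines a continuous right inverse $\sigma$ of the natural map $\pi:\mathcal X\to\mathcal D$. The image of $\sigma$ is open by invariance of domain, and it is closed because it is the fixed set of $\sigma\pi$. Hence it is all of $\mathcal X$, which is (d).

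The last assertion follows from (d) by letting $s\uparrow1$. ∎

Now let $\mathbf M$ be smooth, invariant, and unimodal. For a partition $\pi$ of $V$, let $\mathbf M^\pi$ be the set of $\pi$-block-diagonal members of $\mathbf M$. It is the fixed set of a finite group of sign changes. Hence it is a closed submanifold, and its tangent spaces are the block-diagonal parts of those of $\mathbf M$.

By uniqueness, the minimizer for $E=0$ and block-diagonal $T\succ0$ lies in $\mathbf M^\pi$. Every point of $\mathbf M^\pi$ is obtained in this way, so $\mathbf M^\pi$ is nonempty and connected. In particular, $\mathbf M$ contains one diagonal matrix, and therefore all diagonal members of $\mathbf P$.

The tangent space of $\mathbf M$ at $I$ is sign invariant. It is therefore spanned by the diagonal matrices and by the matrices $e_le_m^t+e_me_l^t$ for certain pairs $\{l,m\}$. We call these pairs the *edges* of $\mathbf M$. It follows that

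$$\dim\mathbf M^\pi=p+\#\{\text{edges lying within a part of }\pi\}.\tag{3.1}$$

**Proposition 3.1.** If $\{l,m\}$ is an edge of a smooth invariant unimodal model, then $l\le m$ or $m\le l$.

**Proof.** Let $\pi$ consist of $\{l,m\}$ and singletons. By (3.1), $\mathbf M^\pi$ is open as well as closed among the $\pi$-block-diagonal members of $\mathbf P$, so it contains all of them.

If $U_l,U_m$ are not nested, there are unit vectors $\lambda_l\perp U_l$ and $\lambda_m\perp U_m$ in $U_l+U_m$ with $\gamma:=\langle\lambda_l,\lambda_m\rangle\ge0$. Let $E$ have rows $(d_k/(1+\gamma))^{1/2}\lambda_k$ for $k=l,m$, and zero rows otherwise. Then $T=\Delta-EE^t$ is positive semidefinite and annihilates $v=\Delta^{-1/2}(e_l+e_m)$. Thus $(0,E)$ is admissible at $I$.

Since $v^tE\in U_l+U_m$, some $\delta\in\mathbf U$ satisfies $v^t(E+\delta)=0$. Put $\Sigma_s=(I+svv^t)^{-1}\in\mathbf M$. Then $F(\Sigma_s,\delta)=g(\Sigma_s)+\text{const}\to-\infty$ as $s\to\infty$, contradicting Theorem 3.1. ∎

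## 4. Missing Data without Smoothness.

When each pattern is sufficiently replicated, the sign symmetry behind Murray's (1977) example gives a result for arbitrary sets.

**Theorem 4.1.** Suppose that all variables have the same regressors and that $\dim Z_K\ge|K|$ for every $K\in\mathbf S$. Then every sign invariant unimodal set $\mathbf M\subseteq\mathbf P$ is contained in $\mathbf L$.

**Proof.** Choose the observed rows for pattern $K$ in $Z_K$. By (2.1) the fitted mean is zero, so

$$f(\Sigma')=g(\Sigma')+\sum_K\operatorname{tr}T_K(\Sigma'_K)^{-1},$$

where the matrices $T_K\succeq0$ can be prescribed arbitrarily.

Fix $\Sigma\in\mathbf M$ and $A\in\mathbf S\setminus\{V\}$. Write $\Sigma_{K|A}$ for the conditional covariance of $X_{K\setminus A}$ given $X_{K\cap A}$. The function $g_A(\Sigma'_A)=\sum_Kn_K\log\det\Sigma'_{K\cap A}$ is convex in $(\Sigma'_A)^{-1}$. Let $T_A\succ0$ be minus its gradient at $\Sigma_A^{-1}$. For $K\not\subseteq A$, let $T_K$ be $n_K\Sigma_{K|A}$ bordered by zeros. For $K\subsetneq A$, let $T_K=0$. Then

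$$f(\Sigma')=\big[g_A(\Sigma_A')+\operatorname{tr}T_A(\Sigma'_A)^{-1}\big]+\sum_{K\not\subseteq A}n_K\big[\log\det\Sigma'_{K|A}+\operatorname{tr}\Sigma_{K|A}(\Sigma'_{K|A})^{-1}\big].$$

Every bracket is minimized over $\mathbf P$ at $\Sigma'=\Sigma$.

Add $\varepsilon I$ to $T_V$ to obtain a nondegenerate sample, and let $\Sigma^\varepsilon$ be its minimizer in $\mathbf M$. Then $f(\Sigma^\varepsilon)\le f(\Sigma)+\varepsilon\operatorname{tr}\Sigma^{-1}$. Each bracket therefore tends to its minimum as $\varepsilon\downarrow0$, which gives $\Sigma^\varepsilon_{K|A}\to\Sigma_{K|A}$.

The perturbed criterion is unchanged when all variables outside $A$ change sign. By uniqueness, $X_A$ and $X_{V\setminus A}$ are independent under $\Sigma^\varepsilon$. Hence $\Sigma^\varepsilon_{K|A}$ is the $(K\setminus A)$-submatrix of $\Sigma^\varepsilon_{V|A}$. In the limit we obtain, under $\Sigma$,

$$\operatorname{Cov}(X_{K\setminus A}\mid X_{K\cap A})=\operatorname{Cov}(X_{K\setminus A}\mid X_A),$$

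that is, $K\perp A\mid K\cap A$.

This relation says that the $L^2$ projections onto the linear spans of $X_K$ and $X_A$ commute. A commuting family of projections remains commuting when the projections onto sums and intersections of their ranges are adjoined. The relation therefore extends to the ring $\mathbf K$ generated by $\mathbf S$. ∎

## 5. A Likelihood Characterization of LCI Models.

For a general design we cannot prescribe a separate matrix $T_K$ for each pattern, and the regression subspaces may differ by a single dimension and meet at arbitrary angles. We use instead samples for which the likelihood is nearly constant along one column of regression coefficients. These force the model to be straight in that direction.

Well-number the blocks $C_1,\dots,C_q$, so that $\langle C_r\rangle\subseteq C_1\cup\dots\cup C_{r-1}$. Let $\pi_r$ be the partition with parts $C_1\cup\dots\cup C_r,\ C_{r+1},\dots,C_q$. Let $\mathbf P_r$ be the set of $\pi_r$-block-diagonal members of $\mathbf P$, and put $\mathbf M_r=\mathbf M\cap\mathbf P_r$.

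For $r\ge2$, put $C=C_r$ and $A=C_1\cup\dots\cup C_{r-1}$. We use the coordinates

$$\theta=(\Sigma^\circ,\beta)\in\mathbf P_{r-1}\times\mathbb R^{C\times A}$$

on $\mathbf P_r$. Here $\beta$ is the regression matrix of $X_C$ on $X_A$, and $\Sigma^\circ$ is the covariance matrix obtained when $X_C$ is replaced by $X_C-\beta X_A$.

**Theorem 5.1.** For every design, $\mathbf L$ is the largest smooth invariant unimodal model: every such model $\mathbf M$ is contained in $\mathbf L$. Moreover, for $2\le r\le q$,

$$\mathbf M_r=\{(\Sigma^\circ,\beta)\mid\Sigma^\circ\in\mathbf M_{r-1},\ \beta e_i\in\mathbf B_{C,i}(\Sigma^\circ)\text{ for all }i\in A\}.\tag{5.1}$$

Here $\mathbf B_{C,i}(\Sigma^\circ)$ is a linear subspace of $\mathbb R^C$. Its dimension is the number $k_i$ of edges between $i$ and $C$, which is zero unless $i\in\langle C\rangle$.

The proof rests on five facts. Fix $r\ge2$ and $i\in\langle C\rangle$. Regard $\mathbf M_r$ as a submanifold of the Euclidean space of the coordinates $\theta$, with tangent spaces $\mathcal T_\theta$ and second fundamental form $\mathrm{II}$. All $O(\cdot)$ bounds are uniform for $\theta$ in compact sets.

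A *conormal* at $\theta$ is a linear functional $\nu$ that vanishes on $\mathcal T_\theta$. It equals $\operatorname{tr}(N\,d\Omega)$ for a unique $\pi_r$-block-diagonal $N$, whose norm is comparable to that of $\nu$. This $N$ is normal to $\mathbf M$, because it annihilates the off-block tangent directions.

Suppose that $(N,E)$ is admissible at $\theta$, and let $F''$ be the Hessian of $F$ at $(\theta,0)$ in the coordinates $(\theta,\delta)$. Theorem 3.1, applied along a geodesic of $\mathbf M_r$, gives

$$F''[(\xi,\delta),(\xi,\delta)]+\nu(\mathrm{II}(\xi,\xi))\ge0\qquad(\xi\in\mathcal T_\theta,\ \delta\in\mathbf U).\tag{5.2}$$

If $N$ is bounded, then so are $T$, $E$, and $F''$.

Let $\mathcal H_i=\{(0,ce_i^t)\mid c\in\mathbb R^C\}$, a subspace that does not depend on $\theta$. We regard $c$ also as a vector in $\mathbb R^V$ supported on $C$. Translation by $(0,ce_i^t)$ is congruence by $I+ce_i^t\in\mathbf{GL}$, so it preserves both $\mathbf L$ and $g$.

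**Fact 1.** Let $(N,E)$ be admissible at $\theta\in\mathbf M_r$, with $N$ corresponding to $\nu$, and suppose that the row $E_i$ lies in $U_C$. For bounded $\nu$ and bounded $\xi\in\mathcal T_\theta$,

$$\nu(\mathrm{II}(\xi,\xi))\ge-O\big(T_{ii}+\operatorname{dist}(\xi,\mathcal H_i)^2\big).\tag{5.3}$$

If $T_{ii}=0$, then for each $h=(0,ce_i^t)\in\mathcal H_i$ the vector $\hat h=(h,cE_i)$ lies in the kernel of $F''$.

**Proof.** Since $U_i\subseteq U_C$, we have $c(E_i+\delta_i)\in\mathbf U$ for all $\delta\in\mathbf U$. From (2.3), identically in $(\theta,\delta)$,

$$F\big(\theta+sh,\ \delta+sc(E_i+\delta_i)\big)=F(\theta,\delta)-2s\,c^t\Omega Te_i+s^2T_{ii}\,c^t\Omega c.$$

Differentiate, using the fact that $\partial F/\partial\delta=0$ at the point under consideration. For every vector $(\eta,\delta)$ we obtain

$$F''[\hat h,\hat h]=2T_{ii}\,c^t\Omega c,\qquad F''[\hat h,(\eta,\delta)]=-2c^t\,d\Omega(\eta)\,Te_i.$$

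Since $T\succeq0$, we have $|Te_i|^2=O(T_{ii})$. This gives the kernel assertion. For (5.3), write $\xi=h+\eta$ with $h$ the nearest point of $\mathcal H_i$, and apply (5.2) to $\hat h+(\eta,0)$. ∎

If $l\in A$ and $i\le l$, then $U_l$ cannot contain $U_C\cap U_i^\perp$, for otherwise $U_C\subseteq U_l$, contrary to the well-numbering. We may therefore fix a unit vector $\lambda\in U_C\cap U_i^\perp$ that lies in none of these finitely many $U_l$. Put $J=\{l\in A\cup C\mid\lambda\in U_l\}$. Then

$$C\subseteq J,\qquad J\cap\mathrm{an}(i)=\emptyset,\qquad U_i\not\subseteq U_l\ \text{ for }l\in J\setminus C.\tag{5.4}$$

**Fact 2.** If $\theta_0\in\mathbf M_r\cap\mathbf L$ and $h\in\mathcal T_{\theta_0}\cap\mathcal H_i$, then $\theta_0+sh\in\mathbf M_r\cap\mathbf L$ for all real $s$.

**Proof.** Let $\theta(s)$ be the geodesic of $\mathbf M_r$ starting at $\theta_0$ with velocity $h$, so that $\ddot\theta=\mathrm{II}(\dot\theta,\dot\theta)$. Put

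$$\varepsilon(s)=|\theta(s)-\theta_0-sh|+|\dot\theta(s)-h|.$$

Fix a small $s$ and a small $\varepsilon>\varepsilon(s)$, and work at $\theta(s)$. By (2.4), the vector $\Omega Ge_i$ is supported on $\mathrm{an}(i)$ at every point of $\mathbf L$. Since $\theta_0+sh\in\mathbf L$, its other coordinates are $O(\varepsilon)$ at $\theta(s)$.

Take any conormal with $|\nu|=\varepsilon$, and put $S=G+N\succ0$. Let $u$ be $\Omega Se_i$ with its coordinates outside $\mathrm{an}(i)$ set to zero. Define

$$y=\Sigma u=Se_i+O(\varepsilon),\qquad E=y\lambda/(y^tS^{-1}y)^{1/2}.$$

Then $\Omega E\in\mathbf U^\perp$ and $E_i\in U_C$. The matrix $T=S-EE^t$ is positive semidefinite by the Cauchy–Schwarz inequality. It annihilates $S^{-1}y=e_i+O(\varepsilon)$, so $T_{ii}=O(\varepsilon^2)$.

By (5.3), $\nu(\ddot\theta)\ge-O(\varepsilon^2)$ for all such $\nu$. Hence $|\ddot\theta(s)|=O(\varepsilon(s))$, and Gronwall's inequality gives $\varepsilon(s)=0$ near $s=0$. Thus the set of $s$ for which $\theta_0+sh$ lies in $\mathbf M_r$, with $h$ tangent there, is open. It is also closed, so it is all of $\mathbb R$. ∎

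To apply Fact 2 repeatedly, we must show that tangent vectors in $\mathcal H_i$ are not lost as $\theta$ moves. For $a\in\mathbb R^J$, let $\eta_\theta(a)$ be the velocity at $s=0$ of the curve obtained from $\theta$ by congruence with $I+sae_i^t$. The map $\eta_\theta$ is linear and injective. Its range $\mathcal Y_\theta$ contains $\eta_\theta(\mathbb R^C)=\mathcal H_i$.

In the next two proofs we *standardize* at $\theta\in\mathbf M_r\cap\mathbf L$. Take $L$ from (2.2). It is $\pi_r$-block-diagonal and preserves $\mathbb R^C$ and $\mathbb R^J$. Write

$$N=L\tilde NL^t,\qquad T=L\tilde TL^t,\qquad E=L\tilde E,\qquad v=L^te_i/|L^te_i|.$$

Then $v$ is supported on $\mathrm{an}(i)$, and $v_i$ is locally bounded away from zero. The transformation moves $\Sigma$ to $I$ and changes $F$ by a constant. It has the following effects.

(i) For normal $N$, admissibility means $\tilde E\in\mathbf U^\perp$ and $\tilde T=\Delta+\tilde N-\tilde E\tilde E^t\succeq0$.

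(ii) $E_i$ and $T_{ii}$ are bounded multiples of $v^t\tilde E$ and $v^t\tilde Tv$.

(iii) $\mathcal Y_\theta$ becomes the space of velocities of congruence by $I+sav^t$ with $a\in\mathbb R^J$, and $\mathcal H_i$ corresponds to $a\in\mathbb R^C$. On such a velocity, $\nu$ takes the value $-2a^t\tilde Nv$.

**Fact 3.** Let $\theta\in\mathbf M_r\cap\mathbf L$. For a bounded conormal $\nu$ and bounded $\xi,\xi'\in\mathcal T_\theta$,

$$|\nu(\mathrm{II}(\xi,\xi'))|=O\big(\|\nu|_{\mathcal Y_\theta}\|+\operatorname{dist}(\xi,\mathcal H_i)\big).$$

**Proof.** By scaling $\nu$, we may assume that $\|\tilde N\|\le\kappa$, a small constant. Put $S=\Delta+\tilde N$ and $\varepsilon=|(\tilde Nv)_J|$. By (iii), $\varepsilon=O(\|\nu|_{\mathcal Y_\theta}\|)$. Let $y$ be $Sv$ with its coordinates in $J$ set to zero. Then $y$ is supported on $A\setminus J$, and $z:=S^{-1}y=v+O(\varepsilon)$.

For $l\in A\setminus J$ we have $\lambda\notin U_l$, so there is $\lambda_l\in U_l^\perp$ with $\langle\lambda_l,\lambda\rangle=1$. Take $\lambda_l=\lambda$ for $l\in\mathrm{an}(i)$. Let $R$ have rows $y_l(\lambda_l-\lambda)$ for $l\in A\setminus J$, and zero rows otherwise. Then $R\lambda^t=0$, $v^tR=0$, and $R=O(\kappa)$. Define

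$$\tilde E=\Big(\frac{1-\varepsilon^2}{y^tz}\Big)^{1/2}(y\lambda+R)\in\mathbf U^\perp,$$

so that

$$\tilde T=\Big(S-\frac{yy^t}{y^tz}\Big)+\varepsilon^2\frac{yy^t}{y^tz}-\frac{1-\varepsilon^2}{y^tz}RR^t.$$

Write an arbitrary vector as $w=\alpha z+w'$ with $y^tw'=0$. Since $R^tz=R^t(z-v)=O(\kappa\varepsilon)$,

$$w^t\tilde Tw\ge w'^tSw'+\varepsilon^2\alpha^2y^tz-O(\kappa^2)\big(\varepsilon^2\alpha^2+|w'|^2\big)\ge0$$

when $\kappa$ is small. The pair is therefore admissible. Furthermore, $v^t\tilde E$ is a multiple of $\lambda\in U_C$. Also $v^t\tilde Tv=O(\varepsilon^2)$, because the first term of $\tilde T$ annihilates $z$.

Apply this construction and (5.3) to both $\nu$ and $-\nu$. This gives

$$|\nu(\mathrm{II}(\xi,\xi))|=O\big(\varepsilon^2+\operatorname{dist}(\xi,\mathcal H_i)^2\big).$$

For bounded $s>\varepsilon+\operatorname{dist}(\xi,\mathcal H_i)$, apply this bound to $\xi\pm s\xi'$ and subtract. The result is $4s|\nu(\mathrm{II}(\xi,\xi'))|=O(s^2)$, which proves the assertion. ∎

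**Fact 4.** For $\theta\in\mathbf M_r\cap\mathbf L$ and $\xi\in\mathcal T_\theta$,

$$\operatorname{dist}(\xi,\mathcal H_i)=O(\operatorname{dist}(\xi,\mathcal Y_\theta)).$$

In particular, $\mathcal T_\theta\cap\mathcal Y_\theta=\mathcal T_\theta\cap\mathcal H_i$.

**Proof.** Write $\xi=h+\eta+\zeta$, where $h\in\mathcal H_i$, $|\zeta|=\operatorname{dist}(\xi,\mathcal Y_\theta)$, and $\eta$ corresponds under (iii) to a vector $a$ supported on $J\setminus C$. We must show that $|a|=O(|\zeta|)$. Assume that $a\ne0$, and choose $l$ to maximize $|a_l|$.

By (5.4), there is a unit vector $\omega\in U_l^\perp$, depending only on $l$, with $P_i\omega\neq0$. Fix unit vectors $\lambda_K\in Z_K$. Let $a_K$ denote $a$ with its coordinates outside $K$ set to zero. Take $N=0$ and

$$\tilde E=\frac{\Delta v\lambda}{(v^t\Delta v)^{1/2}}+R,\qquad R=R_0\pm\tau e_l\omega,\qquad R_0=\sum_{K\ne V,\ a_K\ne0}n_K^{1/2}\frac{a_K}{|a_K|}\lambda_K.$$

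By (2.1), $\tilde E\in\mathbf U^\perp$. The $\lambda_K$ are orthonormal, so $R_0R_0^t\preceq\Delta-n_VI$. Hence $RR^t\preceq\Delta$ for some $\tau>0$ that depends only on the design.

The nonzero rows of $R$ are indexed by members of $J$, so they are orthogonal to $\lambda$. The two summands of $\tilde E$ also occupy disjoint sets of rows. It follows that $\tilde T\succeq0$ and $\tilde Tv=0$. Moreover, $v^t\tilde E$ is a multiple of $\lambda$. By Fact 1, $\hat h$ lies in the kernel of $F''$.

Put $b=a^t\tilde E=a^tR$, and let $\delta'\in\mathbf U$ have rows $v_mP_mb$. Since $\lambda\in U_m$ for $m\in J$, the matrix $\tilde\delta=av^t\tilde E+\delta'$ lies in $\mathbf U$. Let $\Gamma_s=I+sav^t$, and evaluate the standardized $F$ along $(\Gamma_s\Gamma_s^t,\ s\tilde\delta)$. We have

$$\Gamma_s^{-1}\tilde T(\Gamma_s^{-1})^t=\tilde T,\qquad\Gamma_s^{-1}(\tilde E+s\tilde\delta)=\tilde E+s\delta'-s^2av^t\delta',$$

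$$\det(\Gamma_s\Gamma_s^t)_K=1+s^2|a_K|^2(1-|v_K|^2).$$

The coefficient of $s^2$ in $F$ is therefore

$$\sum_mv_m^2\Big(\sum_{K\not\ni m}n_K|a_K|^2-|P_mb|^2\Big).\tag{5.5}$$

By (2.1), the inner sum over $K$ equals $|P_m(a^tR_0)|^2$. Since $b=a^tR_0\pm\tau a_l\omega$, the average of (5.5) over the two signs is

$$-\tau^2a_l^2\sum_mv_m^2|P_m\omega|^2\le-\gamma|a|^2,$$

with $\gamma>0$ locally uniform. Choose a sign for which (5.5) satisfies this bound.

Because $N=0$, the full differential of $F$ vanishes. Thus (5.5) equals $\frac12F''[(\eta,\delta),(\eta,\delta)]$, where $\delta=L\tilde\delta=O(|a|)$. Applying (5.2) to $\hat h+(\eta+\zeta,\delta)$ gives

$$0\le-2\gamma|a|^2+O(|a||\zeta|+|\zeta|^2).$$

Hence $|a|=O(|\zeta|)$. ∎

**Fact 5.** The dimension of $\mathcal T_\theta\cap\mathcal H_i$ is constant along every smooth path $\theta(s)$ in $\mathbf M_r\cap\mathbf L$.

**Proof.** It suffices to work near $s=0$. Put $\mathcal H'=\mathcal T_{\theta(0)}\cap\mathcal H_i$, and choose a complement $\mathcal H''$ of $\mathcal H'$ in $\mathcal H_i$. By Fact 4, the sum

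$$\mathcal R(s)=\mathcal T_{\theta(s)}\oplus\mathcal H''\oplus\eta_{\theta(s)}(\mathbb R^{J\setminus C})$$

is direct at $s=0$, and hence for small $s$. Let $\nu_\alpha(s)$ be a smooth basis of its annihilator, and let $h_\mu$ be a basis of $\mathcal H'$. The matrix $\phi(s)=(\nu_\alpha(s)(h_\mu))$ vanishes at $s=0$. The restriction of each $\nu_\alpha$ to $\mathcal Y_\theta$ is $O(|\phi|)$.

Write $h_\mu=\xi+h''+\eta+O(|\phi|)$, with bounded terms in the three summands of $\mathcal R(s)$. Then $\xi$ lies within $O(|\phi|)$ of $\mathcal Y_\theta$. By Fact 4 it lies within $O(|\phi|)$ of $\mathcal H_i$, which forces $\eta=O(|\phi|)$.

Since $\mathcal H''$ is fixed, $\dot\nu_\alpha(h'')=0$. By the Weingarten identity and Fact 3,

$$\dot\nu_\alpha(\xi)=-\nu_\alpha(\mathrm{II}(\xi,\dot\theta))=O(|\phi|).$$

Thus $\dot\phi=O(|\phi|)$, and Gronwall's inequality gives $\phi\equiv0$. So $\mathcal T_\theta+\mathcal Y_\theta=\mathcal R(s)$ has constant dimension. The same is then true of $\mathcal T_\theta\cap\mathcal Y_\theta=\mathcal T_\theta\cap\mathcal H_i$. ∎

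**Proof of Theorem 5.1.** Clearly $\mathbf M_1\subseteq\mathbf L$. Assume that $\mathbf M_{r-1}\subseteq\mathbf L$. List $\langle C\rangle$ as $i_1,\dots,i_m$, and define

$$\mathbf Y_0=\mathbf M_{r-1},\qquad\mathbf Y_j=\{\theta+h\mid\theta\in\mathbf Y_{j-1},\ h\in\mathcal T_\theta\cap\mathcal H_{i_j}\}.$$

We claim that $\mathbf Y_j$ is a connected closed submanifold of $\mathbf P_r$ that contains $I$, lies in $\mathbf M_r\cap\mathbf L$, and has nonzero columns of $\beta$ only among $i_1,\dots,i_j$.

Suppose this holds for $j-1$. The space $\mathcal T_\theta\cap\mathcal H_{i_j}$ has dimension $k_{i_j}$ at $I$, and hence throughout $\mathbf Y_{j-1}$ by Fact 5. Thus $\mathbf Y_j$ is a smooth subbundle of $\mathbf Y_{j-1}\times\mathcal H_{i_j}$ of that rank. It lies in $\mathbf M_r\cap\mathbf L$ by Fact 2. This proves the claim.

By Proposition 3.1, $k_i=0$ for $i\in A\setminus\langle C\rangle$. Hence (3.1) gives $\dim\mathbf Y_m=\dim\mathbf M_r$. Since $\mathbf M_r$ is connected, $\mathbf M_r=\mathbf Y_m\subseteq\mathbf L$. By induction, $\mathbf M=\mathbf M_q\subseteq\mathbf L$. Proposition 2.1 shows that $\mathbf L$ itself is unimodal.

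For (5.1), put $\mathbf B_{C,i}(\Sigma^\circ)=\{c\mid(\Sigma^\circ,ce_i^t)\in\mathbf M_r\}$. Listing $i$ first shows that these sets form a vector bundle of rank $k_i$ over $\mathbf M_{r-1}$. Listing $i$ last shows that column $i$ can be set to zero without leaving $\mathbf M_r$. Hence $\mathbf M_r$ is a closed submanifold of the right side of (5.1). That set is connected and has the same dimension, so the two are equal. ∎

Theorems 3.1 and 5.1 together give the following.

**Corollary 5.1.** Let $\mathbf M$ be smooth and invariant, with $\mathbf M\not\subseteq\mathbf L$. Then some nondegenerate sample has more than one MLE. Under every distribution in the model, the likelihood equations have more than one solution with positive probability.

**Remark 5.1.** Sign changes cannot be omitted from the definition of invariance. Fix any nonsingular correlation matrix $R$, and consider the smooth model $\{\Lambda^{-1}R\Lambda^{-1}\}$ with $\Lambda$ positive and diagonal. The function $F$ is strictly convex in $(\Lambda,\Lambda\delta)$ when $T\succ0$, so this model is unimodal for every design.

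## 6. ADG Models and the Necessity of Factorization.

Call a design *separating* if $U_1,\dots,U_p$ are distinct. An example is a longitudinal study with some dropout after each visit but the last. The relation $<$ then defines a transitive ADG on $V$.

**Theorem 6.1.** For a separating design, the smooth invariant unimodal models are exactly the models $\mathbf M(D)$ in which every arrow $i\to k$ satisfies $i<k$.

**Proof.** All blocks are singletons, so $\mathbf M_1$ is the set of all diagonal members of $\mathbf P$. Each $\mathbf B_{C,i}$ in (5.1) is identically $\{0\}$ or identically $\mathbb R$. Thus (5.1) is the recursive parametrization of an ADG model. The converse is Proposition 2.1. ∎

Every ring of subsets of $V$, and every total order on $V$, arises from a missing-data design. Both classes compared by [AMPT] (1997) can therefore be described, in the normal case, without reference to independence. Among smooth invariant models, the ADG models are those that are unimodal for some separating design. The LCI models are those that are the largest unimodal model for some design.

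A *CI model* is the set of all $\Sigma\in\mathbf P$ that satisfy a given list of statements $u\perp w\mid Z$, with $u,w\in V$ distinct and $Z\subseteq V\setminus\{u,w\}$. Every CI model is invariant.

**Theorem 6.2.** A smooth CI model $\mathbf M$ is unimodal for the design if and only if

(i) $\mathbf M\subseteq\mathbf L$;

(ii) the parameters $(B_C,W_C)$ of the different blocks vary independently over $\mathbf M$;

(iii) $\mathbf M$ is unimodal for complete samples with mean zero.

**Proof.** Suppose that (i) and (ii) hold. By (2.5), unimodality is equivalent to each summand having a unique minimizer for every $T^C\succ0$; for necessity, take $E=0$. The factor $d_C$ can be absorbed into $T^C$. The criterion for complete samples with mean zero decomposes in the same way, so this condition is equivalent to (iii).

By Theorem 5.1, it remains to derive (ii) from unimodality. Under a block-diagonal covariance, $u\perp w\mid Z$ holds automatically if $u,w$ lie in different blocks, and otherwise it concerns their common block alone. Hence $\mathbf M_1$ is a product $\prod_C\mathbf W_C$.

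We show that $\mathbf B_{C,i}(\Sigma^\circ)$ depends only on $W_C=\Sigma^\circ_C$. Let $\Sigma^1\in\mathbf M_1$ equal $W_C$ on $C$ and the identity elsewhere, and let $c\in\mathbf B_{C,i}(\Sigma^\circ)$. Under $(\Sigma^1,ce_i^t)$, each variable outside $C'=C\cup\{i\}$ is independent of all the others. So we need only check the defining statements with $u,w\in C'$, and $Z$ may be replaced by $Z\cap C'$.

Under $(\Sigma^\circ,sce_i^t)\in\mathbf M$, condition on $X_{Z\setminus C'}$. Then $X_C=scX_i+\epsilon_C$, where $\epsilon_C$ is independent of $X_i$ with covariance $W_C$, and $X_i$ has a variance $\sigma^2$ that does not depend on $s$. For $s=1/\sigma$, this is the law of $X_{C'}$ under $(\Sigma^1,ce_i^t)$, up to location and the scale of $X_i$. The required statement follows.

Thus $\mathbf B_{C,i}(\Sigma^\circ)\subseteq\mathbf B_{C,i}(\Sigma^1)$, and the two spaces have the same dimension. Iterating (5.1) now gives

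$$\mathbf M\cong\prod_C\{(B_C,W_C)\mid W_C\in\mathbf W_C,\ B_Ce_i\in\mathbf B_{C,i}(W_C)\text{ for }i\in\langle C\rangle\},\tag{6.1}$$

which is (ii). ∎

## 7. A Graphical Characterization of Unimodal ADG Models.

Let $D^*$ be the essential graph of an ADG $D$ on $V$. We use three results of Andersson, Madigan, and Perlman (1997), restated in Theorem 5.2 and Proposition 5.1 of [AMPT] (1997). First, $D^*$ is a chain graph with chordal chain components. Second, orienting each component without cycles or immoralities gives an ADG that is Markov equivalent to $D$. Third, every arrow $x\to k$ of $D^*$ occurs in an induced subgraph of one of these forms:

(1) $u\to x\to k$;

(2) $x\to k\leftarrow u$;

(3) $x\to k$ with $x\to u\to k$;

(4) $x\to k$ with $x-u\to k$ and $x-u'\to k$, where $u,u'$ are distinct and nonadjacent.

**Theorem 7.1.** For every design and every ADG $D$, the following are equivalent:

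(a) $\mathbf M(D)$ is unimodal;

(b) $D$ is Markov equivalent to an ADG in which every arrow $i\to k$ satisfies $i\le k$;

(c) $D^*$ contains none of the following configurations:

 (α) an edge between incomparable vertices;

 (β) an arrow $k\to i$ with $i<k$;

 (γ) an induced undirected path $u-w_1-\dots-w_m-u'$, $m\ge1$, with all $w_j$ in one block $C$ and $u,u'\in\langle C\rangle$.

**Proof.** (b)⇒(a) is Proposition 2.1.

(a)⇒(c). The edges of $\mathbf M(D)$ are the adjacencies of $D$, so Proposition 3.1 excludes (α).

Let $A=C_1\cup\dots\cup C_r$ for any $r$. In (6.1) we may replace any factor by $(0,I)$, and we may set any column to zero. Hence, if $\Sigma\in\mathbf M(D)$, the following also lie in $\mathbf M(D)$ after an identity block is adjoined: the marginal covariance $\Sigma_A$, and the conditional covariance given $X_{A\setminus\{u\}}$, for any $u\in V$. (If $u\in A$, rescale $X_u$ as well.) We draw two consequences.

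(I) *No collider-free path of $D$ has nonadjacent endpoints in $A$ and its interior outside $A$.* Otherwise give its arrows coefficient one and all other arrows coefficient zero. In $\Sigma_A\oplus I$ the endpoints are correlated with each other and independent of all other variables. This violates the Markov property of $D$.

(II) *No immorality $x\to k\leftarrow u$ of $D$ has $x\notin A$ and $k\in\mathrm{an}_D(A)$.* Otherwise take a directed path, possibly trivial, from $k$ to its first vertex in $A$. Give coefficient one to this path and to the immorality, and zero to all other arrows. Conditioning on $X_{A\setminus\{u\}}$ makes $x$ and $u$ correlated. In the resulting member of $\mathbf M(D)$, however, each parent of $x$ or $u$ is independent of all other variables. The local Markov property then gives $x\perp u$, a contradiction.

Configuration (γ) is excluded by (I). If (β) occurs, then for some $A$ the graph $D^*$ has an arrow $x\to k$ with $x\notin A$ and $k\in\mathrm{an}_D(A)$. Choose one with $k$ earliest in a well-numbering of $D$.

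Form (2) contradicts (II), and form (3) contradicts the choice of $k$. In form (4), (II) forces $u,u'\in A$, and then the path through $u,x,u'$ contradicts (I).

In form (1), the choice of $k$ forces $u\in A$. Take a shortest directed path $k=k_0\to\dots\to k_m\in A$ in $D$. By (I), $u$ is adjacent to $k_m$. Let $j\ge1$ be the least index with $u$ adjacent to $k_j$. Then $k_{j-1}\to k_j\leftarrow u$ is an immorality that contradicts (II).

(c)⇒(b). Let $H$ be a nonempty induced subgraph of a chain component. Let $C$ be the last block that meets $H$, and let $Q$ be a connected component of $H\cap C$. The boundary of $Q$ in $H$ lies in $\langle C\rangle$ because (α) is absent, and it is complete because (γ) is absent.

A chordal graph is either complete or has two nonadjacent simplicial vertices (Dirac (1961)). Applied to $Q$ together with its boundary, this gives a vertex of $Q$ that is simplicial in $H$. Direct all its edges toward it, delete it, and repeat. Each chain component is thereby oriented without cycles or immoralities, and every new arrow $i\to k$ satisfies $i\le k$. The arrows of $D^*$ do so as well, since (α) and (β) are absent. ∎

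**Remark 7.1.** Configuration (γ) is absent exactly when, for each chain component $\tau$, each block $C$, and each connected component $Q$ of $\tau\cap C$, the neighbours of $Q$ in $\tau\cap\langle C\rangle$ form a complete set. The graph $D^*$ can be constructed in polynomial time ([AMPT] (1997), Theorem 5.3). Given the preorder, the unimodality of $\mathbf M(D)$ can therefore be decided in polynomial time.

## References

Alexandr, Y. and S. Hoşten (2022). Logarithmic Voronoi cells for Gaussian models. arXiv:2203.01487.

Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *J. Amer. Statist. Assoc.* **52** 200-203.

Andersson, S. A., D. Madigan, and M. D. Perlman (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* **25** 505-541.

Andersson, S. A., D. Madigan, M. D. Perlman, and C. M. Triggs (1997). A graphical characterization of lattice conditional independence models. *Ann. Math. Artif. Intell.* **21** 27-50.

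Andersson, S. A. and M. D. Perlman (1991). Lattice-ordered conditional independence models for missing data. *Statist. Probab. Lett.* **12** 465-486.

Andersson, S. A. and M. D. Perlman (1993). Lattice models for conditional independence in a multivariate normal distribution. *Ann. Statist.* **21** 1318-1358.

Andersson, S. A. and M. D. Perlman (1994). Normal linear models with lattice conditional independence restrictions. In *Multivariate Analysis and Its Applications*, IMS Lecture Notes-Monograph Series **24** 97-110.

Andersson, S. A. and M. D. Perlman (1998). Normal linear regression models with recursive graphical Markov structure. *J. Multivariate Anal.* **66** 133-187.

Bauschke, H. H., X. Wang, J. Ye, and X. Yuan (2009). Bregman distances and Chebyshev sets. *J. Approx. Theory* **159** 3-25.

Dirac, G. A. (1961). On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* **25** 71-76.

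Drton, M. (2006). Computing all roots of the likelihood equations of seemingly unrelated regressions. *J. Symbolic Comput.* **41** 245-254.

Drton, M., S. A. Andersson, and M. D. Perlman (2006). Conditional independence models for seemingly unrelated regressions with incomplete data. *J. Multivariate Anal.* **97** 385-411.

Drton, M. and T. S. Richardson (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika* **91** 383-392.

Hoşten, S. and S. Sullivant (2007). The algebraic complexity of maximum likelihood estimation for bivariate missing data. arXiv:0709.0935.

Murray, G. D. (1977). Discussion of the paper by Dempster, Laird, and Rubin. *J. Roy. Statist. Soc. Ser. B* **39** 27-28.

Rubin, D. B. (1974). Characterizing the estimation of parameters in incomplete-data problems. *J. Amer. Statist. Assoc.* **69** 467-474.
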